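\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\one}{\mathbf{1}}
\title{Learnability and Computational Limits of Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine when message passing graph neural networks (GNNs) with tanh activations and bounded spectral norms can be learned in polynomial time. There is a sharp threshold at $\Cc d=1$, where $d$ is the maximum degree and $\Cc$ is the percolation complexity of Garg, Jegelka and Jaakkola. First, for $\Cc d\ge1$ these GNNs evaluate arbitrary Boolean formulas. Under standard cryptographic assumptions no efficient algorithm learns them, although polynomially many samples suffice. Second, for $\Cc d<1$, ordinary stochastic gradient descent on a randomly initialized ReLU GNN of depth $O(\log(1/\epsilon))$ comes within $\epsilon$ of the best GNN \emph{of any depth and any width} in $\mathrm{poly}(1/\epsilon)$ steps. This holds for every distribution over labeled graphs. The guarantee extends to all Lipschitz analytic activations, to port-numbered messages, and to any GNN whose messages are stable under perturbation.
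\end{abstract}

\section{Introduction}

Graph neural networks \citep{Scarselli2009, Gilmer2017} predict properties of molecules and other relational data by repeatedly passing messages along edges. Their theory has concentrated on two questions: which graphs they can tell apart, and how many examples they need. \citet{Garg2020} treated both. Their generalization bound involves the \emph{percolation complexity} $\Cc$, the factor by which one edge can amplify a change in a message. It takes three forms, according to whether $\Cc$ is below, at, or above $1/d$, where $d$ is the maximum degree. All three are polynomial in the size of the network.

Such a bound says that a GNN which fits the training set will predict well. It does not say that a good predictor can be found. The lack of guarantees for training is one of the main gaps in the theory of graph learning \citep{Morris2024}. Existing guarantees concern shallow or linear GNNs, Gaussian features, or specially designed training sets.

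Here we ask (a)~for which values of $\Cc$ some efficient algorithm can compete with the best GNN on arbitrary data, and (b)~whether stochastic gradient descent (SGD) on a standard GNN is such an algorithm. We find that SGD succeeds for every $\Cc<1/d$, and that every efficient algorithm fails from $\Cc=1/d$ on.

\textbf{Our contributions.}
(1) We show that tanh GNNs of polynomial size evaluate every Boolean formula already at $\Cc d=1$, with weights shared across layers. Learning them is therefore as hard as inverting RSA (Propositions \ref{PropFormula} and \ref{PropHard}).

(2) Our main result is that SGD on all weights of a ReLU GNN, started from Gaussian hidden weights, learns every GNN with $\Cc d<1$ and analytic activations in polynomial time (Propositions \ref{PropMain} and \ref{PropThreshold}). The labels may be arbitrary. The number of steps does not depend on the depth or width of the target, the feature dimension, or the size of the graphs. To our knowledge, no polynomial-time guarantee of this kind was known for any algorithm, even for contractive recurrent networks.

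(3) The property behind this result is \emph{stability}: small perturbations of all messages should have a bounded total effect. Stability depends on the data and can hold when $\Cc d$ is large. Our analysis also allows typed edges, and so covers port-numbered messages, whose generalization analysis was left for future work by \citet{Garg2020}.

(4) The key step is an approximation theorem (Proposition \ref{PropApprox}). Every stable GNN, however deep, is uniformly $\epsilon$-close to a function of norm $\mathrm{poly}(1/\epsilon)$ in the feature space of one random ReLU GNN. We obtain it by adapting the interpolation method of approximate counting to message passing.

Section \ref{Related} reviews earlier work and section \ref{Prelim} fixes the model. Section \ref{Limits} presents the lower bound, and section \ref{Learning} the guarantee for SGD. The main text gives the statements and the ideas. Complete proofs are in the Supplementary material.

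\section{Related Work}\label{Related}

\textbf{Generalization}. The Rademacher bound of \citet{Garg2020} was followed by PAC-Bayesian bounds \citep{Liao2021, Ju2023} and VC bounds \citep{Morris2023}; see \citet{Vasileiou2025} for a survey. These results do not address running time.

\textbf{Training GNNs}. \citet{Zhang2020} recover a GNN with one hidden layer from Gaussian features. \citet{Awasthi2021} analyze gradient descent for one round of ReLU message passing and for deep linear GNNs. \citet{Du2019} introduced the graph neural tangent kernel and showed that it learns certain smooth functions of one aggregation step. Recent work studies when GNNs learn to execute graph algorithms from suitable training sets \citep{Wittig2026, Fetrat2026}. For recurrent networks, \citet{AllenZhu2019} showed that SGD learns sums of smooth functions of individual tokens.

\textbf{Kernel methods for neural networks}. Distribution-free learning through a polynomial kernel was developed by \citet{Shalev2011} for a single sigmoid. It was extended to networks of constant depth by \citet{Zhang2016} and \citet{Goel2017}, with costs that grow at least doubly exponentially in the depth. \citet{Goel2019} learn two nonlinear layers in polynomial time. Our tensor expansions build on this line of work, and on the observation of \citet{Vardi2022} that spectral norms control the Taylor terms of a smooth layer. \citet{Daniely2016} and \citet{Daniely2017} proved that SGD learns functions of small norm in the conjugate kernel of a network. Our last step adapts their argument to graphs. What is new is that GNNs of unbounded depth are close to such functions.

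\textbf{Stability and interpolation}. Contraction is built into the original GNN \citep{Scarselli2009} and into implicit GNNs \citep{Gu2020}. \citet{Miller2019} showed that contractive recurrent networks can be truncated at logarithmic depth. In approximate counting, contraction of a tree recursion marks a computational threshold \citep{Weitz2006, Sly2010}. We borrow two ideas from that field. One is to evaluate a function from logarithmically many Taylor coefficients by analytic continuation \citep{Barvinok2016, Patel2017}. The other is that a real contraction persists under small complex perturbations \citep{Peters2019}.

\textbf{Hardness}. \citet{Kearns1994} proved cryptographic hardness of learning Boolean formulas, and related reductions apply to neural networks with large weights \citep{Livni2014}. \citet{Kiani2024} proved correlational query lower bounds for shallow GNNs. Our lower bound finds the exact norm at which hardness begins.

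\section{Preliminaries}\label{Prelim}

We write $[c]=\{1,\dots,c\}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a linear map. Tensor products carry the Hilbert space norm.

Each node $v$ of an input graph $G$ has a feature vector $x_v\in\R^n$ with $\|x_v\|\le1$, and a set $N(v)$ of at most $d$ neighbors from which it receives messages. The edge from $u$ to $v$ has a type $p(u,v)\in[P]$. A \emph{target} GNN of width $r$ and depth $L$ sets $h_v^0=0\in\R^r$ and computes
\begin{equation}\label{eqTarget}
h_v^\ell=\phi\Big(W_1x_v+W_2\,\rho\Big(\sum_{u\in N(v)}U_{p(u,v)}\,g(h_u^{\ell-1})\Big)\Big),\qquad
f(G)=\frac1{|V|}\sum_{v\in V}\psi(\beta^\top h_v^L),
\end{equation}
where $V$ is the node set and $\psi$ is the logistic sigmoid. The weights satisfy
\[
\|W_1\|\le B_1,\qquad \|W_2\|\le B_2,\qquad \|U_p\|\le1,\qquad\|\beta\|\le B_\beta
\]
for fixed positive $B_1,B_2,B_\beta$. They may be shared across layers or vary with $\ell$. With $U_p=I$ and shared weights, \eqref{eqTarget} is the mean field model analyzed by \citet{Garg2020}. Taking the type of an edge to be its pair of ports, so that $P=d^2$, gives a port-numbered GNN in the sense of \citet{Sato2019}. Directed paths, with $d=1$, give recurrent networks.

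The activations $\phi,\rho,g$ act coordinatewise. We assume that they vanish at $0$, are real-analytic on $\R$, and have Lipschitz constants $C_\phi,C_\rho,C_g$. Examples are the identity, tanh, sine, GELU and SiLU. The percolation complexity is $\Cc=C_\phi C_\rho C_gB_2$. We write $\Fc$ for the class of all targets, of all widths and depths. We speak of \emph{tanh GNNs} when $\phi=\tanh$ and each of $\rho,g$ is tanh or the identity. In that case $\Cc=B_2$.

Given a distribution $\Dc$ over labeled graphs, let $\risk(f)=\E_{(G,y)\sim\Dc}\,\loss(f(G),y)$. The loss is nonnegative, and it is convex and $1$-Lipschitz in its first argument.

\begin{definition}\label{DefLearn}\rm
The class $\Fc$ is \emph{efficiently learnable} if some algorithm does the following for the absolute loss, and every distribution over graphs with at most $N$ nodes and labels in $[0,1]$. Given $\epsilon,r,L$ and independent examples, it returns a predictor whose expected risk is within $\epsilon$ of the best target of width at most $r$ and depth at most $L$. Training and prediction take time polynomial in $n,N,r,L$ and $1/\epsilon$.
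\end{definition}

As is usual for gradient methods, we measure the running time of SGD in arithmetic operations.

\section{Computational limits of GNNs}\label{Limits}

At $\Cc d=1$, no round of message passing can increase the largest difference between two sets of messages. One might expect this to rule out digital computation, which needs gain at every gate. It does not.

\begin{proposition}\label{PropFormula}
Consider tanh GNNs with $\Cc d\ge1$. Let $\Phi$ be a Boolean formula in $n$ variables and let $\epsilon\in(0,1)$. There is a target $f$ with shared weights and $U_p=I$, of width and depth polynomial in $n$, $1/\epsilon$ and the size of $\Phi$, with the following property. If $\xi\in\{\pm1\}^n$ and $G$ is a $d$-regular graph whose nodes all have feature vector $(1,\xi)/\sqrt{n+1}$, then
\[
\big|f(G)-\one[\Phi(\xi)\text{ is true}]\big|\le\epsilon .
\]
\end{proposition}

The construction gets its gain from redundancy. Averaging many copies of a signal into fewer copies is a map of small spectral norm, which leaves room for a gate with large weights. A formula of logarithmic depth uses up only polynomially many copies. The network first produces these copies by accumulating the term $W_1x_v$ over many rounds.

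\citet{Kearns1994} showed that a polynomial-time weak learner for Boolean formulas, using any efficiently computable hypotheses, yields probabilistic polynomial-time algorithms for inverting RSA, factoring Blum integers, and recognizing quadratic residues. We obtain the following.

\begin{proposition}\label{PropHard}
If any one of these three problems is intractable, then tanh GNNs with $\Cc d\ge1$ are not efficiently learnable, even for the fixed accuracy $\epsilon=1/20$.
\end{proposition}

Parities have formulas of quadratic size. So for statistical query algorithms the same conclusion holds without any assumption, by the lower bound of \citet{Kearns1998}.

\section{Learning guarantees for GNNs}\label{Learning}

We turn to the other side of the threshold. The \emph{learner} is a ReLU GNN of width $R$ and depth $k$. It sets $\hat h_v^0=0\in\R^R$ and computes
\begin{equation}\label{eqLearner}
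\hat h_v^\ell=\relu\Big(b^\ell+V_0^\ell x_v+\frac1d\sum_{u\in N(v)}V^\ell_{p(u,v)}\hat h_u^{\ell-1}\Big),\qquad
\hat f(G)=\frac12+\frac1{|V|}\sum_{v\in V}\theta^\top\hat h_v^k .
\end{equation}
Initially $\theta=0$, the entries of $b^\ell$ and $V_0^\ell$ are $\mathcal N(0,1)$, and those of $V_1^\ell,\dots,V_P^\ell$ are $\mathcal N(0,1/R)$, all independent. SGD makes one pass over $m$ independent examples and updates all parameters with the same step size $\eta/R$. It returns one of the $m$ networks at which a gradient was evaluated, chosen uniformly. Any subgradient of the loss, and any convention $\relu'(0)\in[0,1]$, may be used.

\subsection{From Contraction to Stability}

The \emph{messages} of a target are the vectors $\mu_v^\ell=g(h_v^\ell)$ for $1\le\ell<L$. We put $\|\mu\|_{\max}=\max_{v,\ell}\|\mu_v^\ell\|$. For $t\in[0,1]$, the \emph{$t$-damped} target is obtained by multiplying both $x_v$ and the sum over neighbors in \eqref{eqTarget} by $t$. It is the same network, run on a graph with weaker features and edges.

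\begin{definition}\label{DefStable}\rm
Run the $t$-damped target on $G$, and add a perturbation $e_v^\ell$ to each message as soon as it is computed. The target is \emph{$S$-stable} on $G$ if, for every $t\in[0,1]$, the derivative of the map $e\mapsto\mu$ at $e=0$ has operator norm at most $S$ with respect to $\|\cdot\|_{\max}$.
\end{definition}

\begin{proposition}\label{PropStable}
Let $\mathrm{walks}_j(v)$ be the number of walks of length $j$ that end at $v$. Every target of depth $L$ is $S$-stable on $G$ with
\[
S=\max_v\sum_{j=0}^{L-1}\Cc^j\,\mathrm{walks}_j(v)\ \le\ \sum_{j=0}^{L-1}(\Cc d)^j .
\]
In particular, if $\Cc d<1$, then every target is $1/(1-\Cc d)$-stable on every graph.
\end{proposition}

\subsection{Learning Guarantee for SGD}

Fix $S\ge1$. From now on a \emph{constant} is a number that depends only on $S,d,P,B_1,B_2,B_\beta$ and the activations. Let $\Fc_S(\Dc)$ be the set of targets, of all widths and depths, that are $S$-stable on $\Dc$-almost every graph.

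\begin{proposition}[Main result]\label{PropMain}
There is a constant $c$ such that for every $\epsilon\in(0,1)$ there are a depth $k\le c\log(2/\epsilon)$, a sample size $m\le(2/\epsilon)^c$ and a number $\eta>0$ with the following property. Let $R\ge\max\{n+1,(2/\epsilon)^c\}$, and take any distribution $\Dc$ and any loss as in section \ref{Prelim}. With probability at least $1-\epsilon$ over the initialization, the network $\hat f$ returned by SGD satisfies
\[
\E\,\risk(\hat f)\ \le\ \inf_{f\in\Fc_S(\Dc)}\risk(f)+\epsilon .
\]
The expectation is over the examples and the choice of iterate.
\end{proposition}

A step of SGD costs $O(kR^2)$ operations per node. Together with section \ref{Limits}, this locates the threshold.

\begin{proposition}\label{PropThreshold}
If $\Cc d<1$, then $\Fc$ is efficiently learnable by SGD, in time independent of $r$ and $L$. Under the assumption of Proposition \ref{PropHard}, tanh GNNs are therefore efficiently learnable if and only if $\Cc d<1$.
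\end{proposition}

\paragraph{Comparison with generalization bounds.}
The table sets our results for tanh GNNs beside the bounds of \citet{Garg2020} for margin $\gamma$. In the last two rows, polynomially many examples contain enough information, but it cannot be extracted efficiently.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
$\Cc$ & \textbf{Generalization gap \citep{Garg2020}} & \textbf{Time to learn (this work)}\\\hline
$<1/d$ & $\tilde O\big(rd/(\gamma\sqrt m)\big)$ & polynomial, by SGD\\
$=1/d$ & $\tilde O\big(rdL/(\gamma\sqrt m)\big)$ & cryptographically hard\\
$>1/d$ & $\tilde O\big(rd\sqrt{rL}/(\gamma\sqrt m)\big)$ & cryptographically hard
\end{tabular}
\end{center}

For classification with $y\in\{0,1\}$, use $\loss(a,y)=\frac12\max\{0,\gamma-(2y-1)(2a-1)\}$. If some stable target classifies the data with margin $\gamma$, then the expected error of SGD is at most $2\epsilon/\gamma$.

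\paragraph{Comparison with expressivity.}
The threshold is invisible to the usual measure of expressive power. The output of a target is real-analytic in its weights. So if some weights separate two graphs, then arbitrarily small weights do too. The classes on the two sides of the threshold distinguish exactly the same pairs of graphs.

\paragraph{Extension to other variants.}
For $\Cc d<1$ and shared weights, the outputs converge uniformly as $L\to\infty$. Proposition \ref{PropMain} therefore also covers the fixed-point version of \eqref{eqTarget}. Moreover, our proofs use the weights $1/d$ only through the fact that they sum to at most one at each node. If target and learner both use mean aggregation, the guarantee holds with $d=1$ on graphs of unbounded degree.

\paragraph{Analysis.}
The obvious use of contraction is to truncate the target at depth $O(\log(1/\epsilon))$. This is not enough. The truncated network still reads $\mathrm{poly}(1/\epsilon)$ nodes, and replacing its activations by polynomials multiplies the degree at every layer. We need an approximation whose \emph{total} degree is $O(\log(1/\epsilon))$. We get one by expanding in the damping parameter. Let
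\[
F_v(t)=\psi\big(\beta^\top h_v^L(t)\big)-\tfrac12=\sum_{j\ge1}F_{v,j}\,t^j
\]
be the centered output of the $t$-damped target at node $v$, with its Taylor series at $0$. We want $F_v(1)$. The series may diverge there, but stability keeps all singularities away from the segment $[0,1]$.

\begin{lemma}\label{LemStrip}
There are constants $\tau\in(0,1]$ and $M$ such that, if the target is $S$-stable on $G$, then each $F_v$ extends holomorphically to $\Omega=\{t\in\mathbb C:\mathrm{dist}(t,[0,1])<\tau\}$, and $|F_v|\le M$ there.
\end{lemma}

Analytic continuation then recovers $F_v(1)$ from a few coefficients, by a linear rule that does not depend on the graph.

\begin{lemma}\label{LemCont}
There is a constant $\lambda\in(0,1)$, and for each $k$ there are real numbers $\alpha_1,\dots,\alpha_k$ with $|\alpha_j|\le2^j/(1-\lambda)$, such that under the hypothesis of Lemma \ref{LemStrip},
\[
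\Big|F_v(1)-\sum_{j=1}^k\alpha_jF_{v,j}\Big|\le\frac{M\lambda^{k}}{1-\lambda}.
\]
\end{lemma}

Next we describe what the learner can represent. Let
\begin{equation}\label{eqKappa}
\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{2\pi}=\sum_{q\ge0}\kappa_qu^q ,\qquad \kappa_q\ge0 .
\end{equation}
For standard Gaussians $X,X'$ with correlation $u$, we have $\E\,\relu(X)\relu(X')=\kappa(u)$ \citep{Cho2009}. Define feature vectors $\Psi_v^\ell$ by $\Psi_v^0=0$ and
\begin{equation}\label{eqPsi}
a_v^\ell=\Big(x_v,\ \frac1d\sum_{u\in N(v)}\mathbf e_{p(u,v)}\otimes\Psi_u^{\ell-1}\Big),\qquad
\Psi_v^\ell=\bigoplus_{q\ge0}\sqrt{\kappa_q}\ \|(1,a_v^\ell)\|^{1-q}\,(1,a_v^\ell)^{\otimes q},
\end{equation}
where $\mathbf e_1,\dots,\mathbf e_P$ is the standard basis of $\R^P$. The vector $\Psi_v^\ell$ lies in a Hilbert space $\Hc_\ell$ that does not depend on the graph. Since $\kappa(1)=1/2$, induction gives
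\begin{equation}\label{eqDiag}
\|\Psi_v^\ell\|^2\le2,\qquad 1\le\|(1,a_v^\ell)\|^2\le4 .
\end{equation}
Each tensor in \eqref{eqPsi} carries a normalizing factor that varies from node to node. Correcting each factor to accuracy $\epsilon$ would cost a power of $1/\epsilon$ at every layer. We instead correct all of them with one shared budget $I$.

\begin{lemma}\label{LemTaylor}
There is a constant $\Lambda\ge1$ with the following property. For every target, all $1\le j\le k$ and every integer $I\ge0$, there is $\beta_j\in\Hc_k$ such that, for all graphs and all nodes,
\[
\|\beta_j\|\le\Lambda^j\,20^{I},\qquad\big|F_{v,j}-\langle\beta_j,\Psi_v^k\rangle\big|\le\Lambda^j(6/7)^{I}.
\]
\end{lemma}

Let $\Psi(G)=|V|^{-1}\sum_v\Psi_v^k$. The three lemmas combine to give the approximation theorem.

\begin{proposition}\label{PropApprox}
There is a constant $c$ such that for every $\epsilon\in(0,1)$ there are $k\le c\log(2/\epsilon)$ and $1\le B\le(2/\epsilon)^c$ with the following property. For every target $f$ there is $\beta^*\in\Hc_k$ with $\|\beta^*\|\le B$ such that
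\[
\big|f(G)-\tfrac12-\langle\beta^*,\Psi(G)\rangle\big|\le\epsilon
\]
for every graph $G$ on which $f$ is $S$-stable.
\end{proposition}

Finally, the learner at initialization reproduces the inner products of these features.

\begin{lemma}\label{LemKernel}
Let $v,v'$ be nodes of any two graphs. At initialization,
\[
\Big(\E\big(\langle\hat h_v^k,\hat h_{v'}^k\rangle/R-\langle\Psi_v^k,\Psi_{v'}^k\rangle\big)^2\Big)^{1/2}\le8^k/\sqrt R .
\]
\end{lemma}

Since $k$ is logarithmic, factors exponential in $k$ are affordable. At polynomial width the hidden weights move very little during training, and Proposition \ref{PropMain} follows from the regret bound for online gradient descent.

\subsection{Toward Sharper Rates}

The exponent $c$ produced by our proof is large and grows quickly with $S$. Some superpolynomial dependence on $S$ is unavoidable under the assumption of Proposition \ref{PropHard}, because the networks of Proposition \ref{PropFormula} are $L$-stable with $L$ polynomial. We do not know the right dependence. Our analysis also makes no use of feature learning, which might lower the exponent, and it does not cover targets with non-analytic activations such as ReLU.

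\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}
\bibitem[Allen-Zhu and Li(2019)]{AllenZhu2019} Z. Allen-Zhu and Y. Li. Can SGD learn recurrent neural networks with provable generalization? \emph{NeurIPS}, 2019.
\bibitem[Awasthi et al.(2021)]{Awasthi2021} P. Awasthi, A. Das, and S. Gollapudi. A convergence analysis of gradient descent on graph neural networks. \emph{NeurIPS}, 2021.
\bibitem[Barvinok(2016)]{Barvinok2016} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem[Cho and Saul(2009)]{Cho2009} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem[Daniely(2017)]{Daniely2017} A. Daniely. SGD learns the conjugate kernel class of the network. \emph{NIPS}, 2017.
\bibitem[Daniely et al.(2016)]{Daniely2016} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NIPS}, 2016.
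\bibitem[Davidson and Szarek(2001)]{Davidson2001} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Du et al.(2019)]{Du2019} S. Du, K. Hou, B. P\'oczos, R. Salakhutdinov, R. Wang, and K. Xu. Graph neural tangent kernel: fusing graph neural networks with graph kernels. \emph{NeurIPS}, 2019.
\bibitem[Fetrat Qharabagh et al.(2026)]{Fetrat2026} M. Fetrat Qharabagh, A. Back de Luca, G. Giapitzakis, and K. Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.
\bibitem[Garg et al.(2020)]{Garg2020} V. K. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem[Gilmer et al.(2017)]{Gilmer2017} J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. \emph{ICML}, 2017.
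\bibitem[Goel et al.(2017)]{Goel2017} S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
\bibitem[Goel and Klivans(2019)]{Goel2019} S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. \emph{COLT}, 2019.
\bibitem[Gu et al.(2020)]{Gu2020} F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. \emph{NeurIPS}, 2020.
\bibitem[Ju et al.(2023)]{Ju2023} H. Ju, D. Li, A. Sharma, and H. Zhang. Generalization in graph neural networks: improved PAC-Bayesian bounds on graph diffusion. \emph{AISTATS}, 2023.
\bibitem[Kearns(1998)]{Kearns1998} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.
\bibitem[Kearns and Valiant(1994)]{Kearns1994} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 41(1), 1994.
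\bibitem[Kiani et al.(2024)]{Kiani2024} B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. \emph{ICLR}, 2024.
\bibitem[Liao et al.(2021)]{Liao2021} R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. \emph{ICLR}, 2021.
\bibitem[Livni et al.(2014)]{Livni2014} R. Livni, S. Shalev-Shwartz, and O. Shamir. On the computational efficiency of training neural networks. \emph{NIPS}, 2014.
\bibitem[Miller and Hardt(2019)]{Miller2019} J. Miller and M. Hardt. Stable recurrent models. \emph{ICLR}, 2019.
\bibitem[Morris et al.(2023)]{Morris2023} C. Morris, F. Geerts, J. T\"onshoff, and M. Grohe. WL meet VC. \emph{ICML}, 2023.
\bibitem[Morris et al.(2024)]{Morris2024} C. Morris et al. Position: future directions in the theory of graph machine learning. \emph{ICML}, 2024.
\bibitem[Patel and Regts(2017)]{Patel2017} V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.}, 46(6), 2017.
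\bibitem[Peters and Regts(2019)]{Peters2019} H. Peters and G. Regts. On a conjecture of Sokal concerning roots of the independence polynomial. \emph{Michigan Math. J.}, 68(1), 2019.
\bibitem[Sato et al.(2019)]{Sato2019} R. Sato, M. Yamada, and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. \emph{NeurIPS}, 2019.
\bibitem[Scarselli et al.(2009)]{Scarselli2009} F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini. The graph neural network model. \emph{IEEE Trans. Neural Networks}, 20(1), 2009.
\bibitem[Shalev-Shwartz et al.(2011)]{Shalev2011} S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem[Sly(2010)]{Sly2010} A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem[Spira(1971)]{Spira1971} P. Spira. On time-hardware complexity tradeoffs for Boolean functions. \emph{Hawaii Int. Conf. on System Sciences}, 1971.
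\bibitem[Vardi et al.(2022)]{Vardi2022} G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem[Vasileiou et al.(2025)]{Vasileiou2025} A. Vasileiou, S. Jegelka, R. Levie, and C. Morris. Survey on generalization theory for graph neural networks. arXiv:2503.15650, 2025.
\bibitem[Weitz(2006)]{Weitz2006} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\bibitem[Wittig et al.(2026)]{Wittig2026} S. Wittig, A. Vasileiou, R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
\bibitem[Zhang et al.(2016)]{Zhang2016} Y. Zhang, J. Lee, and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{ICML}, 2016.
\bibitem[Zhang et al.(2020)]{Zhang2020} S. Zhang, M. Wang, S. Liu, P.-Y. Chen, and J. Xiong. Fast learning of graph neural networks with guaranteed generalizability: one-hidden-layer case. \emph{ICML}, 2020.
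\bibitem[Zinkevich(2003)]{Zinkevich2003} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Supplementary material}

The proofs appear in logical order, so those of Propositions \ref{PropMain} and \ref{PropThreshold} come last.

\textbf{Proof of Proposition \ref{PropFormula}}
\begin{proof}
Take $W_2=W/d$ with $\|W\|\le1$, and put $\sigma(u)=\rho(d\,g(\tanh u))/d$. Let $\bar\xi=(1,\xi)$ and $x=\bar\xi/\sqrt{n+1}$. On the given graphs, all nodes have the same embedding $\tanh(\zeta^\ell)$, where
\[
\zeta^0=0,\qquad\zeta^\ell=W_1x+W\sigma(\zeta^{\ell-1}).
\]
The function $\sigma$ is odd, analytic and strictly increasing. It is strictly concave on $[0,\infty)$, and $\sigma'(0)=1$. Hence $0<\sigma(3)<3\sigma(1)$, and $0\le u-\sigma(u)\le C_\sigma u^3$ for all $u\ge0$ and some $C_\sigma$.

We split the coordinates into consecutive blocks, and let $W$ map each block only to the next one. Then $\|W\|$ is the largest norm of these connecting maps, and block $j$ of $\zeta^\ell$ does not change for $\ell\ge j$. We describe these final values.

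\emph{Step 1: gates.} Encode true and false by $1$ and $-1$. By \citet{Spira1971}, $\Phi$ is equivalent to a formula over AND and OR, with negations at the leaves, whose depth $D\ge1$ is logarithmic in the size of $\Phi$. Each of AND and OR is a majority of three with one constant input, and $\mathrm{MAJ}(a,a,a)=a$. So $\Phi$ is computed by a complete ternary tree of majority gates of depth $D$, whose leaves are signed coordinates of $\bar\xi$.

Give a gate with inputs $a_1,a_2,a_3$ four coordinates, with values $a_1,a_2,a_3$ and $a_1+a_2+a_3$. Since $\sigma(3)\ne3\sigma(1)$, there are $\gamma_1,\gamma_2$ with $(\gamma_1+\gamma_2)\sigma(1)=1$ and $\gamma_1\sigma(3)+3\gamma_2\sigma(1)=1$. For $a_i\in\{\pm1\}$ we then have exactly
\[
\mathrm{MAJ}(a_1,a_2,a_3)=\gamma_1\sigma(a_1+a_2+a_3)+\gamma_2\big(\sigma(a_1)+\sigma(a_2)+\sigma(a_3)\big).
\]
Let $Y_j$ collect the coordinates of the gates at level $j$, and let $Y_{D+1}=\Phi(\xi)$. Then $Y_1=M_1\bar\xi$ with $\|M_1\|\le2\cdot3^{D/2}$, and $Y_{j+1}=M_{j+1}\sigma(Y_j)$. Each $M_{j+1}$ is block diagonal with fixed blocks, so its norm is at most an integer $\Gamma$ that depends only on $\sigma$.

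\emph{Step 2: replication.} Let $N_j=N_{D+1}\Gamma^{2(D+1-j)}$, with $N_{D+1}$ chosen below. Replace $Y_j$ by the block $Y_j\otimes\one_{N_j}$, and $M_{j+1}$ by $M_{j+1}\otimes(\one_{N_{j+1}}\one_{N_j}^\top/N_j)$. This map sends $\sigma(Y_j\otimes\one_{N_j})$ to $Y_{j+1}\otimes\one_{N_{j+1}}$, and its norm is at most $\Gamma\sqrt{N_{j+1}/N_j}=1$. It remains to produce $Y_1\otimes\one_{N_1}$. This vector equals $\tilde M\bar\xi$ for a matrix with $\|\tilde M\|\le H:=2\cdot3^{D/2}\sqrt{N_1}$.

\emph{Step 3: accumulation.} Put $T=\lceil4(n+1)H^2/B_1^2\rceil$ and $q=\lceil2C_\sigma T^2B_1^2\rceil$. Place $T$ further blocks, each of dimension $(n+1)q$, before those of Step 2, and connect them by identity maps. Let $W_1$ send $x$ to $B_1(Tq)^{-1/2}\,x\otimes\one_q$ in each of these blocks, and to zero elsewhere. Then $\|W_1\|=B_1$. Block $j$ takes the value $u_j\,\bar\xi\otimes\one_q$, where
\[
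u_1=\iota:=B_1/\sqrt{Tq(n+1)},\qquad u_{j+1}=\sigma(u_j)+\iota .
\]
We have $0\le u_j\le T\iota$, and so $\sigma(u_T)\ge T\iota-C_\sigma T(T\iota)^3\ge T\iota/2$ by the choice of $q$. By the choice of $T$, this gives $\sqrt q\,\sigma(u_T)\ge H$. Connect block $T$ to the first block of Step 2 by $\tilde M(I\otimes\one_q^\top)/(q\,\sigma(u_T))$. This map has norm at most $1$ and produces exactly $\tilde M\bar\xi$.

\emph{Step 4: readout.} Take $L=T+D+1$. Let $\beta$ equal $B_\beta\one/\sqrt{N_{D+1}}$ on the last block and zero elsewhere. Then $\beta^\top h_v^L=\Phi(\xi)B_\beta\sqrt{N_{D+1}}\tanh1$, so some $N_{D+1}=O(\log^2(2/\epsilon))$ gives the required accuracy. Since $D$ is logarithmic, all of $3^D,N_j,H,T,q$ are polynomially bounded.
\end{proof}

\textbf{Proof of Proposition \ref{PropHard}}
\begin{proof}
Turn each example $\xi$ for an unknown formula into the complete graph on $d+1$ nodes, with the features of Proposition \ref{PropFormula} and a label in $\{0,1\}$. Some target of polynomial size has risk at most $1/20$. An efficient learner would reach expected risk at most $1/10$. Rounding its predictions gives expected classification error at most $1/5$, and hence error at most $2/5$ with probability at least $1/2$. Repeating and validating on fresh examples gives a weak learner for Boolean formulas. The theorem of \citet{Kearns1994} now applies.
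\end{proof}

\textbf{Proof of Proposition \ref{PropStable}}
\begin{proof}
For $u\in N(v)$, the Jacobian of $\mu_v^\ell$ with respect to $\mu_u^{\ell-1}$ has norm at most $t\Cc\le\Cc$. By the chain rule, the first-order change in $\mu_v^\ell$ is a sum over the walks of length $j<\ell$ that end at $v$. Each walk contributes at most $\Cc^j\|e\|_{\max}$. Finally, $\mathrm{walks}_j(v)\le d^j$.
\end{proof}

\textbf{Notation for Lemmas \ref{LemStrip} and \ref{LemTaylor}.} For $w=(x,x')\in\R^n\oplus\R^r$, and with the weights of layer $\ell$, put
\[
\Theta_\ell(w)=g\big(\phi(W_1x+W_2\rho(dx'))\big)\quad(\ell<L),\qquad
\Theta_L(w)=\psi\big(\beta^\top\phi(W_1x+W_2\rho(dx'))\big)-\tfrac12 .
\]
These maps vanish at $0$ and are $C_0$-Lipschitz for a constant $C_0$. They are built by sums and compositions from a fixed number of bounded linear maps and coordinatewise analytic maps that vanish at $0$. The damped target satisfies $\mu^0=0$ and
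\begin{equation}\label{eqDamped}
w_v^\ell(t)=\Big(x_v,\ \frac1d\sum_{u\in N(v)}U_{p(u,v)}\mu_u^{\ell-1}(t)\Big),\qquad
\mu_v^\ell(t)=\Theta_\ell\big(t\,w_v^\ell(t)\big),\qquad F_v(t)=\Theta_L\big(t\,w_v^L(t)\big).
\end{equation}

\textbf{Proof of Lemma \ref{LemStrip}}
\begin{proof}
We bound the messages for real $t$, extend each layer to a complex neighborhood, and then treat a complex change of $t$ as a perturbation.

\emph{Step 1: real $t$.} Differentiate \eqref{eqDamped} in $t$. The derivative $\mu'(t)$ is the first-order response, in the sense of Definition \ref{DefStable}, to the perturbation $e_v^\ell=D\Theta_\ell(tw_v^\ell)\,w_v^\ell$. Since $\|w_v^\ell\|\le1+\|\mu\|_{\max}$, stability gives $\|\mu'\|_{\max}\le SC_0(1+\|\mu\|_{\max})$. Also $\mu(0)=0$. By Gr\"onwall's inequality, $\|w_v^\ell(t)\|\le Z:=e^{SC_0}$ for all $t\in[0,1]$.

\emph{Step 2: one layer.} Consider the following property of a real map that vanishes at $0$. For every radius $Z'$ there are $\tau',C'>0$, independent of the dimension, such that the map has a holomorphic $C'$-Lipschitz extension to the complex vectors within distance $\tau'$ of the real ball of radius $Z'$.

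Bounded linear maps have this property. So does a coordinatewise analytic map: the scalar function is holomorphic with bounded derivative on the convex set of points within some distance $\tau'$ of $[-Z',Z']$, and every coordinate of such a vector lies in that set. The property is preserved under sums and compositions.

Hence there are constants $\tau_0,M$ such that each $\Theta_\ell$ is holomorphic, with norm at most $M$, within distance $\tau_0$ of the real ball of radius $Z$. For $w$ in that ball and complex $\Delta$ with $\|\Delta\|\le\tau_0/2$, Cauchy's estimates on the complex line through $w$ in direction $\Delta$ give
\begin{equation}\label{eqRemainder}
\|\Theta_\ell(w+\Delta)-\Theta_\ell(w)-D\Theta_\ell(w)\Delta\|\le2M\|\Delta\|^2/\tau_0^2 .
\end{equation}

\emph{Step 3: all layers.} Put
\[
C_1=C_0(Z+1)+\frac{2M(Z+2)^2}{\tau_0^2},\qquad
\delta=\min\Big\{1,\ \frac{\tau_0}{2(Z+2)},\ \frac1{2SC_1}\Big\},\qquad\tau=\delta^2 .
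\]
Fix $t_0\in[0,1]$. We show by induction on $\ell$ that $\mu_v^\ell(t)$ is holomorphic on $|t-t_0|<\tau$ and stays within $\delta$ of $\mu_v^\ell(t_0)$. Suppose this holds below layer $\ell$, and write $w=w_v^\ell$. Then $\|w(t)-w(t_0)\|\le\delta$. The vector
\[
\Delta=t\,w(t)-t_0w(t_0)=(t-t_0)\,w(t)+t_0\big(w(t)-w(t_0)\big)
\]
has norm at most $(Z+2)\delta\le\tau_0/2$. So $\Theta_\ell(t\,w(t))$ is holomorphic and bounded by $M$. For $\ell<L$, \eqref{eqRemainder} gives
\[
\mu_v^\ell(t)-\mu_v^\ell(t_0)=t_0\,D\Theta_\ell\big(t_0w(t_0)\big)\big(w(t)-w(t_0)\big)+e_v^\ell,\qquad\|e_v^\ell\|\le C_1\delta^2 .
\]
The same identity holds at all lower layers. Thus, up to layer $\ell$, the difference $\mu(t)-\mu(t_0)$ is exactly the first-order response of the $t_0$-damped target to the perturbation $e$, which we set to zero above layer $\ell$. Applying stability to the real and imaginary parts of $e$ bounds this response by $2SC_1\delta^2\le\delta$. This completes the induction.

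The case $\ell=L$ shows that $F_v$ is holomorphic and bounded by $M$ on the disc. The extensions on different discs are given by the same formula \eqref{eqDamped}, and the discs cover $\Omega$.
\end{proof}

\textbf{Proof of Lemma \ref{LemCont}}
\begin{proof}
Let $\chi$ be the conformal map from the unit disc onto the convex domain $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. Since $\Omega$ is symmetric about the real axis, $\chi$ has real Taylor coefficients, and $\chi(\lambda)=1$ for some $\lambda\in(0,1)$. Write $[z^i]$ for the coefficient of $z^i$. Since $|F_v\circ\chi|\le M$, each coefficient of $F_v\circ\chi$ has modulus at most $M$. Therefore
\[
\Big|F_v(1)-\sum_{i=1}^k\lambda^i\,[z^i](F_v\circ\chi)\Big|\le\frac{M\lambda^{k}}{1-\lambda}.
\]
Because $\chi(0)=0$, we have $[z^i](F_v\circ\chi)=\sum_{j\le i}F_{v,j}\,[z^i]\chi^j$. So we may take $\alpha_j=\sum_{i=j}^k\lambda^i\,[z^i]\chi^j$. From $|\chi|\le2$ we get $|[z^i]\chi^j|\le2^j$, and the bound on $\alpha_j$ follows.
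\end{proof}

\textbf{Proof of Lemma \ref{LemTaylor}}
\begin{proof}
We expand one layer of the target in tensor powers, extract tensor powers from one layer of the learner, and compose the two expansions.

\emph{Step 1: the target.} There is a constant $M_0\ge1$ such that, near $0$,
\begin{equation}\label{eqTensor}
\Theta_\ell(w)=\sum_{j\ge1}T_j\,w^{\otimes j}\qquad\text{for linear maps with }\|T_j\|\le M_0^j .
\end{equation}
To see this, call a scalar power series a \emph{majorant} of such an expansion if its $j$th coefficient is at least $\|T_j\|$. The coordinatewise $j$th power of $w$ is the diagonal of $w^{\otimes j}$, and taking the diagonal has norm $1$. So an activation $\sum_j\sigma_ju^j$ has majorant $\sum_j|\sigma_j|u^j$ in every dimension. A linear map $W$ has majorant $\|W\|u$. Majorants add under sums. They also compose under composition, because the terms of a composition are $T'_j(T_{n_1}\otimes\dots\otimes T_{n_j})$ and operator norms multiply under tensor products. Hence $\Theta_\ell$ has a fixed majorant with positive radius of convergence, which gives \eqref{eqTensor}.

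\emph{Step 2: the learner.} Fix a layer and a node, and drop them from the notation. Put $\omega=1-\|(1,a)\|^{-2}$, which lies in $[0,3/4]$ by \eqref{eqDiag}. From $\kappa''(u)=1/(2\pi\sqrt{1-u^2})$ we get
\[
\kappa_{2i+2}=\frac{\binom{2i}{i}4^{-i}}{2\pi(2i+1)(2i+2)},\qquad\text{so that}\qquad\kappa_q^{-1/2}\le3\cdot2^q\quad\text{for even }q\ge2 .
\]
For $j\ge1$, let $j'$ be the even number in $\{j,j+1\}$, and let $\nu_j=(j'-1)/2\in(0,j]$. Take the component $q=j'+2h$ of $\Psi$, where $h\ge0$. Project its first $j$ tensor factors onto the part containing $a$, project the others onto the constant coordinate, and divide by $\sqrt{\kappa_q}$. This is a linear map of norm at most $6\cdot2^j4^h$, and it sends $\Psi$ to $(1-\omega)^{\nu_j+h}a^{\otimes j}$.

Now define the negative binomial weights
\[
\pi_{j,i}=\binom{\nu_j+i-1}{i}\,\omega^i(1-\omega)^{\nu_j},\qquad i\ge0 .
\]
The binomial coefficient is at most $2^{j+i}$. Expand $\omega^i=(1-(1-\omega))^i$ and use $\sum_h\binom ih4^h=5^i$. We obtain linear maps $E_{j,i}$, independent of the graph and the node, with
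\begin{equation}\label{eqExtract}
E_{j,i}\Psi=\pi_{j,i}\,a^{\otimes j},\qquad\|E_{j,i}\|\le6\cdot4^j\,10^i .
\end{equation}
Since $\sum_i\pi_{j,i}z^i=\big((1-\omega)/(1-z\omega)\big)^{\nu_j}$ and $\omega\le3/4$, we also have
\begin{equation}\label{eqWeights}
\sum_i\pi_{j,i}=1,\qquad\sum_i\pi_{j,i}(7/6)^i\le2^j .
\end{equation}

\emph{Step 3: reduction to depth $k$.} If $L<k$, insert layers with zero weights at the bottom. This does not change $F_v$. If $L>k$, replace the messages that enter the top $k$ layers by zero. Those messages are $O(t)$ as $t\to0$, and by \eqref{eqDamped} each layer multiplies the discrepancy by $O(t)$. So $F_v$ changes by $O(t^{k+1})$, and $F_{v,1},\dots,F_{v,k}$ are unchanged. We may therefore assume $L=k$.

\emph{Step 4: composition.} Define formal power series in $t$ and $z$ by $\tilde\mu^0=0$ and, for $\ell\in[k]$,
\begin{equation}\label{eqFormal}
\tilde w_v^\ell=\Big(x_v,\ \frac1d\sum_{u\in N(v)}U_{p(u,v)}\tilde\mu_u^{\ell-1}\Big),\qquad
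\tilde\mu_v^\ell=\sum_{j\ge1}\sum_{i\ge0}t^jz^i\,\pi_{j,i}\,T_j\,(\tilde w_v^\ell)^{\otimes j}.
\end{equation}
Here $T_j$ belongs to $\Theta_\ell$, and $\pi_{j,i}$ to node $v$ and layer $\ell$. Each coefficient is a finite sum. Put $\Lambda=52M_0(1+\sqrt P)$. For a series $X=\sum t^jz^iX_{j,i}$ with vector or operator coefficients, let
\[
|X|_s=\sum_{j,i}\Lambda^{-j}s^i\,\|X_{j,i}\| .
\]
This norm is submultiplicative under tensor products. We prove two claims by induction on $\ell$. Both are trivial for $\ell=0$.

\emph{(a) For every node, $|\tilde\mu_v^\ell|_{7/6}\le1$.} The inductive hypothesis gives $|\tilde w_v^\ell|_{7/6}\le2$. By \eqref{eqTensor} and \eqref{eqWeights}, $|\tilde\mu_v^\ell|_{7/6}\le\sum_{j\ge1}(4M_0/\Lambda)^j\le1$.

\emph{(b) There is a series $A^\ell$ of linear maps, independent of the graph and the node, with $\tilde\mu_v^\ell=A^\ell\Psi_v^\ell$ and $|A^\ell|_{1/20}\le1$.} Let $U=[U_1\ \cdots\ U_P]$, so that $\|U\|\le\sqrt P$. By \eqref{eqPsi} and the inductive hypothesis, $\tilde w_v^\ell=Xa_v^\ell$, where $X=I_n\oplus U(I_P\otimes A^{\ell-1})$ satisfies $|X|_{1/20}\le1+\sqrt P$. By \eqref{eqExtract}, we have $\pi_{j,i}(\tilde w_v^\ell)^{\otimes j}=X^{\otimes j}E_{j,i}\Psi_v^\ell$. So we can take $A^\ell=\sum_{j,i}t^jz^i\,T_jX^{\otimes j}E_{j,i}$, and
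\[
|A^\ell|_{1/20}\le6\sum_{j\ge1}\Big(\frac{4M_0(1+\sqrt P)}{\Lambda}\Big)^j\sum_{i\ge0}2^{-i}=12\sum_{j\ge1}13^{-j}=1 .
\]

By (a) and \eqref{eqWeights}, all sums converge absolutely when we set $z=1$. Then \eqref{eqFormal} becomes the recursion \eqref{eqDamped} for Taylor series in $t$. Hence $F_{v,j}=\sum_{i\ge0}A^k_{j,i}\Psi_v^k$. Since $\Theta_k$ is scalar valued, each $A^k_{j,i}$ is a linear functional. Let $\beta_j\in\Hc_k$ represent $\sum_{i\le I}A^k_{j,i}$. Claim (b) gives $\|\beta_j\|\le\Lambda^j20^I$, and claim (a) bounds the omitted terms by $\Lambda^j(6/7)^I$.
\end{proof}

\textbf{Proof of Proposition \ref{PropApprox}}
\begin{proof}
Let $k\ge1$ be the least integer with $M\lambda^k/(1-\lambda)\le\epsilon/2$. Put $C_k=k(2\Lambda)^k/(1-\lambda)$, and let $I\ge0$ be the least integer with $C_k(6/7)^I\le\epsilon/2$. Both $k$ and $I$ are $O(\log(2/\epsilon))$. Set $\beta^*=\sum_{j\le k}\alpha_j\beta_j$. By Lemmas \ref{LemCont} and \ref{LemTaylor}, $\|\beta^*\|\le B:=C_k20^I=(2/\epsilon)^{O(1)}$. The same lemmas give $|F_v(1)-\langle\beta^*,\Psi_v^k\rangle|\le\epsilon$ whenever $f$ is $S$-stable on $G$. Averaging over $v$ completes the proof.
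\end{proof}

\textbf{Proof of Lemma \ref{LemKernel}}
\begin{proof}
For a centered Gaussian pair $(X,X')$ with covariance matrix $\Sigma$ and correlation $u$, let
\[
J(\Sigma)=\E\,\relu(X)\relu(X')=\sqrt{\Sigma_{11}\Sigma_{22}}\;\kappa(u).
\]
We first show that
\begin{equation}\label{eqJ}
|J(\hat\Sigma)-J(\Sigma)|\le3\Delta,\qquad\Delta:=\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|,
\end{equation}
whenever $\Sigma$ has diagonal in $[1,4]$ and $\hat\Sigma$ has diagonal at least $1$. On positive definite matrices, \eqref{eqKappa} gives
\[
\frac{\partial J}{\partial\Sigma_{12}}=\frac{\pi-\arccos u}{2\pi},\qquad
\frac{\partial J}{\partial\Sigma_{11}}=\sqrt{\frac{\Sigma_{22}}{\Sigma_{11}}}\,\frac{\sqrt{1-u^2}}{4\pi},
\]
and symmetrically for $\Sigma_{22}$. If $\Delta\le1$, the diagonal stays in $[1,5]$ along the segment from $\Sigma$ to $\hat\Sigma$, and the three derivatives sum to less than $1$. Singular matrices follow by continuity. If $\Delta>1$, both values of $J$ lie in $[0,(4+\Delta)/2]$. This proves \eqref{eqJ}.

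Let $\delta_\ell$ be the supremum, over all pairs of nodes of all graphs, of the root mean square error at layer $\ell$. Then $\delta_0=0$. Condition on the layers below $\ell$. The $R$ pairs of pre-activations at $v$ and $v'$ are then independent centered Gaussian pairs. Their common covariance $\hat\Sigma$ has off-diagonal entry
\[
1+\langle x_v,x_{v'}\rangle+\frac1{d^2}\sum_{u\in N(v)}\sum_{u'\in N(v')}\one[p(u,v)=p(u',v')]\ \frac{\langle\hat h_u^{\ell-1},\hat h_{u'}^{\ell-1}\rangle}{R},
\]
and its diagonal entries have the same form. Let $\Sigma$ be the Gram matrix of $(1,a_v^\ell)$ and $(1,a_{v'}^\ell)$. It is given by the same formula with $\langle\Psi_u^{\ell-1},\Psi_{u'}^{\ell-1}\rangle$ in place of the last factor, and $J(\Sigma)=\langle\Psi_v^\ell,\Psi_{v'}^\ell\rangle$. By Minkowski's inequality, each entry of $\hat\Sigma-\Sigma$ has root mean square at most $\delta_{\ell-1}$. So $\E\Delta^2\le3\delta_{\ell-1}^2$.

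The conditional mean of $\langle\hat h_v^\ell,\hat h_{v'}^\ell\rangle/R$ is $J(\hat\Sigma)$, and its conditional variance is at most $3\hat\Sigma_{11}\hat\Sigma_{22}/R$. Using \eqref{eqDiag} and \eqref{eqJ},
\[
\delta_\ell\le3\sqrt3\,\delta_{\ell-1}+\frac{\sqrt3\,(4+\delta_{\ell-1})}{\sqrt R}\le7\delta_{\ell-1}+\frac7{\sqrt R}.
\]
By induction, $\delta_\ell\le(8^\ell-1)/\sqrt R$.
\end{proof}

\textbf{Proof of Proposition \ref{PropMain}}
\begin{proof}
Take $k$ and $B$ from Proposition \ref{PropApprox} with accuracy $\epsilon/4$. Put
\[
Q=10^k,\qquad m=\lceil(4BQ/\epsilon)^2\rceil,\qquad\eta=B/(Q\sqrt m).
\]
Let $\mathbf V$ be the vector of all hidden weights and biases. Define $\hat\Psi(G;\mathbf V)=(|V|\sqrt R)^{-1}\sum_v\hat h_v^k$ and $\vartheta=\sqrt R\,\theta$, so that $\hat f(G)=\frac12+\langle\vartheta,\hat\Psi(G;\mathbf V)\rangle$. Let $(\vartheta_i,\mathbf V_i)$ be the parameters just before example $(G_i,y_i)$ is used, and let $\hat f_i$ be the corresponding network.

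\emph{Step 1: a good initialization.} A standard Gaussian matrix with at most $R$ rows and columns has norm at most $3\sqrt R$, except with probability $e^{-R/2}$ \citep{Davidson2001}. So, except with probability $k(P+1)e^{-R/2}$,
\begin{equation}\label{eqInit}
\|[b^\ell\ V_0^\ell]\|\le3\sqrt R,\qquad\|V_p^\ell\|\le3\qquad(\ell\in[k],\ p\in[P]).
\end{equation}
Let $K$ and $\hat K$ be the $m\times m$ Gram matrices of the vectors $\Psi(G_i)$ and $\hat\Psi(G_i;\mathbf V_1)$, respectively. Their entries are averages over pairs of nodes. Bounding the operator norm by the Frobenius norm, Lemma \ref{LemKernel} gives $\E\|K-\hat K\|\le m8^k/\sqrt R$. By Markov's inequality, except with probability $\epsilon/2$ over $\mathbf V_1$,
\begin{equation}\label{eqGram}
\E\big[\|K-\hat K\|\ \big|\ \mathbf V_1\big]\le\frac{2m8^k}{\epsilon\sqrt R}.
\end{equation}
Fix an initialization that satisfies \eqref{eqInit} and \eqref{eqGram}. Neither condition involves a target.

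\emph{Step 2: the hidden weights move little.} Within Euclidean distance $1$ of $\mathbf V_1$, the bounds \eqref{eqInit} hold with $4$ in place of $3$. On this ball, induction gives
\[
\|\hat h_v^\ell\|/\sqrt R\le4\sqrt2+4\cdot10^{\ell-1}\le10^\ell .
\]
Similarly, $\hat h_v^\ell/\sqrt R$ is Lipschitz in $\mathbf V$ on the ball, with constant $\sqrt2+10^{\ell-1}+4\cdot10^{\ell-1}\le10^\ell$. The same recursion bounds the Jacobian computed by backpropagation. Thus $Q$ bounds the norm of $\hat\Psi$, its Lipschitz constant, and its Jacobian.

With $s_i\in[-1,1]$ the subgradient of the loss, the readout is updated by
\begin{equation}\label{eqOGD}
\vartheta_{i+1}=\vartheta_i-\eta\,s_i\,\hat\Psi(G_i;\mathbf V_i),\qquad\vartheta_1=0 .
\end{equation}
As long as $\mathbf V$ has stayed in the ball, we have $\|\vartheta_i\|\le m\eta Q$, and so one step moves $\mathbf V$ by at most $(\eta/R)\cdot m\eta Q\cdot Q=B^2/R$. If $R\ge mB^2$, then $\mathbf V$ never leaves the ball, and
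\begin{equation}\label{eqDrift}
\|\hat\Psi(G_i;\mathbf V_i)-\hat\Psi(G_i;\mathbf V_1)\|\le QmB^2/R\qquad(i\in[m]).
\end{equation}

\emph{Step 3: a comparator.} Fix $f\in\Fc_S(\Dc)$, and take $\beta^*$ from Proposition \ref{PropApprox}. By the polar decomposition, the vector $(\langle\beta^*,\Psi(G_i)\rangle)_i$ equals $K^{1/2}\zeta$ for some $\zeta\in\R^m$ with $\|\zeta\|\le B$. Likewise, $\hat K^{1/2}\zeta=(\langle\vartheta^*,\hat\Psi(G_i;\mathbf V_1)\rangle)_i$ for some $\vartheta^*$ with $\|\vartheta^*\|\le B$. Positive semidefinite matrices satisfy $\|K^{1/2}-\hat K^{1/2}\|\le\|K-\hat K\|^{1/2}$. Together with \eqref{eqDrift}, this gives, almost surely and for every $i$,
\begin{equation}\label{eqComp}
\Big|\tfrac12+\langle\vartheta^*,\hat\Psi(G_i;\mathbf V_i)\rangle-f(G_i)\Big|\le\frac\epsilon4+B\|K-\hat K\|^{1/2}+\frac{QmB^3}{R}.
\end{equation}

\emph{Step 4: regret.} The update \eqref{eqOGD} is online gradient descent for the convex $Q$-Lipschitz functions
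\[
\mathcal L_i(\vartheta)=\loss\big(\tfrac12+\langle\vartheta,\hat\Psi(G_i;\mathbf V_i)\rangle,\ y_i\big).
\]
Expanding $\|\vartheta_{i+1}-\vartheta^*\|^2$ and summing over $i$, as in \citet{Zinkevich2003}, gives
\[
\frac1m\sum_{i=1}^m\big(\mathcal L_i(\vartheta_i)-\mathcal L_i(\vartheta^*)\big)\le\frac{B^2}{2\eta m}+\frac{\eta Q^2}{2}=\frac{BQ}{\sqrt m}\le\frac\epsilon4 .
\]
This inequality is deterministic, so $\vartheta^*$ may depend on the whole sample. Since $\hat f_i$ is independent of example $i$, we have $\E\mathcal L_i(\vartheta_i)=\E\,\risk(\hat f_i)$. By \eqref{eqComp}, \eqref{eqGram}, Jensen's inequality and the Lipschitz property of the loss,
\[
\E\,\risk(\hat f)\le\risk(f)+\frac\epsilon2+B\Big(\frac{2m8^k}{\epsilon\sqrt R}\Big)^{1/2}+\frac{QmB^3}{R}.
\]
The numbers $B,Q,m$ and $8^k$ are all $(2/\epsilon)^{O(1)}$. For a large enough constant $c$ and $R\ge(2/\epsilon)^c$, the last two terms are each at most $\epsilon/4$, and we also have $R\ge mB^2$ and $k(P+1)e^{-R/2}\le\epsilon/2$. Taking the infimum over $f$ completes the proof.
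\end{proof}

\textbf{Proof of Proposition \ref{PropThreshold}}
\begin{proof}
If $\Cc d<1$, Proposition \ref{PropStable} gives $\Fc_S(\Dc)=\Fc$ for $S=1/(1-\Cc d)$ and every $\Dc$. Apply Proposition \ref{PropMain} with accuracy $\epsilon/2$ and the least allowed width, and clip the predictions to $[0,1]$. Clipping does not increase the absolute loss, and it bounds the risk by $1$ when the initialization fails. The expected excess risk is therefore at most $\epsilon$. The cost is $O(mkR^2N)$ operations, which is polynomial in $n,N,1/\epsilon$ and independent of $r$ and $L$. The converse for tanh GNNs is Proposition \ref{PropHard}.
\end{proof}

\end{document}
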